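# How Many Non-Child Descendants Survive? A Sharp Threshold for Parents-and-Children Search on Random Bayesian Networks

Claude

*Autonomous unpublished manuscript*

Many Markov blanket algorithms begin with a subset search for the parents and children (PC) of a target. This search can retain non-child descendants, which must then be removed by a symmetry check or, as in BAMB, by conditioning on spouses. We determine how many are retained on an Erdős–Rényi directed acyclic graph with $n$ nodes and expected degree $\lambda$, assuming faithfulness and exact tests. Let the target have relative position $t\in(0,1)$ in the node order, and let $\lambda/\ln n\to\alpha$ with $\alpha(1+t)<1$. There is a sharp threshold at $\lambda=\frac12\ln n-\ln\ln n$. Below it, with high probability, no order of examining the features leaves a false positive. In the critical window, all orders leave the same false positives with high probability, and their number is asymptotically Poisson. For $\alpha>1/2$, with high probability every order leaves $n^{2\alpha-1+o(1)}$ false positives, although the true PC set has logarithmic size. The assumption behind BAMB's complexity analysis therefore fails on typical networks in this range. We prove that it holds with high probability when $\alpha<1/(2+2t)$ and features are ordered by mutual information.

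**Additional Key Words and Phrases:** Markov blanket, Feature selection, Bayesian network, Random graph

## 1 INTRODUCTION

The Markov blanket (MB) of a target $T$ consists of its parents, children and spouses [11]. Divide-and-conquer MB algorithms first look for the parents and children. They maintain a candidate set and discard a feature when some subset of the candidates makes it independent of $T$.

This search is not exact. Separating a descendant from $T$ may require a spouse that never becomes a candidate [12, 14]. One remedy is the symmetry check, which repeats the search from every candidate. The BAMB algorithm of Ling et al. [9] avoids that check. Its Step 1 runs the search, and its Step 3 uses spouses to remove the non-child descendants left over. Its stated cost of $O(|\mathbf U|2^{|\mathbf{PC}_T|})$ tests rests on the assumption that the candidate set stays at the size of the true PC set.

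In this paper, we ask **how many false positives Step 1 leaves for Step 3 on a typical network**. We use the Erdős–Rényi model common in simulation studies, with faithfulness and exact tests. The target has relative position $t\in(0,1)$, and the expected degree is $\lambda=(\alpha+o(1))\ln n$. Our contributions are as follows.

1. For $\alpha(1+t)<1$, we find the threshold at which false positives appear, their limit law at the threshold, and their order of magnitude above it. The results hold simultaneously for all orders of examining the features, and hence for all faithful parameters. At $\lambda=\frac12\ln n-\ln\ln n+c$, the limit law is Poisson with mean $(1-t)e^{2c}/16$.
2. We derive the consequences for cost. If $\alpha<1/(2+2t)$, then with high probability BAMB admits no false PC candidate when features are ordered by mutual information. If $1/2<\alpha<1/(1+t)$, an uncapped subset search without Step 3 makes at least $\exp(n^{2\alpha-1-o(1)})$ tests with high probability, whereas $n2^{|\mathbf{PC}_T|}$ is polynomial in $n$.

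Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 describes the search and its false positives on a fixed graph. Section 5 proves the results for random networks, and Section 6 concludes.

## 2 RELATED WORK

Tsamardinos et al. [14] and Peña et al. [12] give small networks on which MMPC returns a false positive, and they repair it by a symmetry check. Aliferis et al. [1] analyze a general family of searches that includes MMPC and HITON-PC. They show that the uncorrected output lies between the PC set and an *extended PC set*, the features that no subset of the PC set separates from $T$. IPCMB [5] keeps the symmetry check, while STMB [6] and BAMB [9] replace it by tests involving spouses. More recently, Loranchet and Assaad [10] characterize graphically the spurious neighbors of a local PC-style search. These works, which are the closest to ours, describe false positives on a given graph. To our knowledge, their number on a random graph has not been determined.

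The random model is due to Barak and Erdős [2]. Pittel and Tungol [13] show that its transitive closure has a phase transition at expected degree about $\ln n$. Our threshold lies at half that value. Feigenbaum et al. [3] bound the probability that a random conditioning set d-separates two nodes of a random graph. Franquesa Monés et al. [4] give worst-case bounds on the number of tests for global discovery. Our tools, path counting and comparison with branching processes, are standard in random graph theory.

## 3 NOTATIONS AND DEFINITIONS

We assume that the distribution is faithful to a directed acyclic graph $G$ and that tests are exact. Thus $T\perp X\mid\mathbf Z$ means that $\mathbf Z$ d-separates $T$ from $X$.

**Table 1. Summary of Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf U$, $T$ | the nodes $\{1,\dots,n\}$ and the target |
| $\mathbf{PC}_T$ | the parents and children of $T$ |
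| $\mathrm{An}(X)$ | the ancestors of $X$, including $X$ |
| $u\Rightarrow v$ | a directed path from $u$ to $v$ |
| $\mathbf L$, $\mathbf F$ | the live nodes and the forced features |
| $p$, $q$ | the edge probability $\lambda/n$, and $1+p$ |
| $\nu$ | $\lambda^2e^{2\lambda}/(4n)$ |
| w.h.p. | with probability tending to 1 as $n\to\infty$ |

**Definition 1 (Live and Silent Nodes).** A *trek* consists of two directed paths, possibly of length zero, that start at the same node and share no other node. A node is *live* if a trek joins it to $T$, and *silent* otherwise.

A feature $X$ is silent exactly when $T\perp X\mid\emptyset$. Every ancestor of a silent node is silent.

**Definition 2 (Moral Graph).** The *family* of a node consists of the node and its parents. The *moral graph* of an ancestrally closed set joins two nodes whenever they belong to the family of some node of that set.

**Theorem 1** [7, 11]. $T\perp X\mid\mathbf Z$ holds if and only if $\mathbf Z$ meets every path from $T$ to $X$ in the moral graph of $\mathrm{An}(\{T,X\}\cup\mathbf Z)$. In particular, adjacent nodes are never separated, and the parents of $T$ separate it from all other non-descendants.

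**Definition 3 (Random Network)** [2]. For each pair $u<v$, the edge $u\to v$ is present independently with probability $p=\lambda/n$. Throughout, $T/n\to t\in(0,1)$ and $\lambda/\ln n\to\alpha\in[0,\infty)$.

## 4 THE FALSE POSITIVES OF THE PC SEARCH

### 4.1 Search Description

Algorithm 1 is the PC search in Step 1 of BAMB (lines 5–17 of Algorithm 1 in [9]), with an arbitrary feature order.

**ALGORITHM 1: Interleaved PC Search**

1. Set $\mathbf C\leftarrow\emptyset$.
2. For each feature $X$ in turn, discard $X$ if $T\perp X\mid\mathbf Z$ for some $\mathbf Z\subseteq\mathbf C$. Otherwise:
   - add $X$ to $\mathbf C$;
   - for each other $Y\in\mathbf C$ in turn, remove $Y$ if $T\perp Y\mid\mathbf Z$ for some $\mathbf Z\subseteq\mathbf C\setminus\{Y\}$.
3. Output $\mathbf C$.

**Definition 4 (Admissible Output).** A set $\mathbf C$ of features is *admissible* if:

- **(A1)** every feature outside $\mathbf C$ is separated from $T$ by some set of live features;
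- **(A2)** no $X\in\mathbf C$ is separated from $T$ by a subset of $\mathbf C\setminus\{X\}$.

By (A1), $\mathbf{PC}_T\subseteq\mathbf C$. The members of $\mathbf C\setminus\mathbf{PC}_T$ are the *false positives*.

Algorithm 1 never admits a silent feature, so its output satisfies (A1). Property (A2) holds after each iteration, because each remaining member has been checked against a superset of the other remaining members.

More generally, the output is admissible for any search that drops silent features, discards only through subsets of its candidates, and stops only when no further discard is possible. This includes the PC searches of [1, 5, 6] before symmetry correction, when the conditioning size is not capped.

Our main result is the following.

**Theorem 2 (Threshold).** Suppose that $\alpha(1+t)<1$, and let $\nu=\lambda^2e^{2\lambda}/(4n)$.

1. If $\nu\to0$, then w.h.p. the only admissible output is $\mathbf{PC}_T$.
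2. If $\nu\to\nu_0\in(0,\infty)$, then w.h.p. there is exactly one admissible output. Its number of false positives converges in distribution to a Poisson variable with mean $(1-t)\nu_0$.
3. If $\nu\to\infty$, then for every fixed $\varepsilon>0$ and every $\omega=\omega(n)\to\infty$, w.h.p. all admissible outputs satisfy
$$\Big(\frac1\alpha-1-t-\varepsilon\Big)\nu\ \le\ |\mathbf C\setminus\mathbf{PC}_T|\ \le\ \omega\nu .$$

For $\lambda=\frac12\ln n-\ln\ln n+c$, we have $\nu_0=e^{2c}/16$. For $\alpha>1/2$, we have $\nu=n^{2\alpha-1+o(1)}$.

### 4.2 Tracing the Search

Consider the network of [12, 14] with edges $T\to M\leftarrow N$ and $M\to K\leftarrow N$. The spouse $N$ is silent and is never admitted. Given $\emptyset$, the path $T\to M\to K$ is open. Given $M$, the path $T\to M\leftarrow N\to K$ is open. Every order therefore outputs $\{M,K\}$.

Now add $T\to M'\to N$. In the order $M,N,K,M'$, the spouse is a candidate long enough to reject $K$, and the output is $\{M,M'\}$. In the order $M',M,N,K$, the spouse is rejected first and $K$ survives. Thus the output can depend on the order, and Theorem 2 must control this dependence.

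### 4.3 Forced Features and Lassos

**Definition 5 (Forced Feature).** A feature $X\notin\mathbf{PC}_T$ is *forced* if it descends from a child $M$ of $T$, and some silent parent of $X$ has a common ancestor with some silent parent of $M$.

**Definition 6 (Lasso).** A *lasso* consists of:

- an edge $T\to M$;
- directed paths $A\Rightarrow M$, $M\Rightarrow K$ and $A\Rightarrow K$ of positive length, which avoid $T$ and meet only at shared endpoints;
- a *tail* $K\Rightarrow X$, possibly of length zero.

We call $K$ its *knot* and $X$ its *end*. The lasso is *simple* if the subgraph induced by $\mathrm{An}(X)$ has only one undirected cycle.

**Lemma 1.** No set of live features separates a forced feature from $T$. Hence every admissible output contains $\mathbf F$. Moreover, every forced feature is the knot of a lasso.

**Proof:** Let $N$ and $W$ be the silent parents of $M$ and $X$, and let $A$ be their largest common ancestor. The paths $A\Rightarrow N$ and $A\Rightarrow W$ are silent and share only $A$. Since $M\in\mathrm{An}(X)$, the moral graph of $\mathrm{An}(X)$ contains the path $T,N,\dots,A,\dots,W,X$. Its interior is silent, so Theorem 1 gives the first claim. Any path $M\Rightarrow X$ is live and therefore completes a lasso. ∎

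We will use the following observation twice.

**(∗)** *Suppose that a child $M$ of $T$ is a proper ancestor of $X$, and that some $u\in\mathrm{An}(M)\setminus\mathrm{An}(T)$ has a directed path to $X$ avoiding $M$. Then $X$ is the end of a lasso.*

Indeed, fix paths $u\Rightarrow M$ and $M\Rightarrow X$. On the path that avoids $M$, let $A$ be the last node lying on $u\Rightarrow M$, and let $K$ be the first subsequent node lying on $M\Rightarrow X$.

Let **(E)** be the condition that every parent of a child of $T$, other than $T$ itself, is silent.

**Lemma 2.** Under (E), every false positive of an admissible output is the end of a lasso.

**Proof:** Let $X$ be a false positive. By (A2), no subset of $\mathbf{PC}_T$ separates it from $T$. By Theorem 1, $X$ descends from $T$, and the moral graph of $\mathrm{An}(X)$ has a path from $T$ to $X$ avoiding $\mathbf{PC}_T$.

Call a child of $T$ *relevant* if it lies in $\mathrm{An}(X)$. Let $\mathbf S$ be the set of silent ancestors of relevant children. It is closed under taking parents. By (E), every relevant child $M$ satisfies
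$$\mathrm{An}(M)\subseteq\{M\}\cup\mathrm{An}(T)\cup\mathbf S .$$

The second node of the path is a parent of a relevant child, so it lies in $\mathbf S$. The path later leaves $\mathbf S$ along an edge $uw$ with $u\in\mathbf S$ and $w\notin\mathbf S\cup\mathbf{PC}_T\cup\{T\}$. Both nodes belong to the family of some $y\in\mathrm{An}(X)$.

Since $w\notin\mathbf S$, we have $y\notin\mathbf S$, and hence $u\to y$. Since $u$ is silent, $y\notin\mathrm{An}(T)$. Also, $y$ is not a relevant child, because the family of such a child lies in $\mathbf S\cup\mathbf{PC}_T\cup\{T\}$. Thus $y$ is not an ancestor of any relevant child, and a path $u\to y\Rightarrow X$ avoids all of them. As $u$ is an ancestor of one of them, (∗) applies. ∎

**Lemma 3.** If (E) holds and every lasso is simple, then the only admissible output is $\mathbf{PC}_T\cup\mathbf F$.

**Proof:** Let $X$ be a false positive of an admissible $\mathbf C$, and take a lasso ending at $X$. We work in the subgraph induced by $\mathrm{An}(X)$. There, the edge $T\to M$ and all tail edges are bridges, and $K$ is not adjacent to $T$.

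*1) The knot is forced.* The parent of $M$ on $A\Rightarrow M$ is silent by (E). Let $W$ be the parent of $K$ on $A\Rightarrow K$, and suppose that $W$ is live. A trek from $T$ to $W$ must start with the bridge $T\to M$, so $W$ descends from $M$. There are then two distinct directed paths from $M$ to $K$. They contain a cycle avoiding $A$, contrary to simplicity. Hence $W$ is silent, $K$ is forced, and $K\in\mathbf C$.

*2) The tail is empty.* If $X\ne K$, every path from $T$ to $X$ in this subgraph passes through $K$ and leaves along the tail. Thus $K$ is a non-collider on every such path. Only paths inside $\mathrm{An}(X)$ can be open given $K$, so $T\perp X\mid K$. This contradicts (A2).

Therefore $X\in\mathbf F$, and Lemma 1 gives the reverse inclusion. ∎

## 5 THE THRESHOLD ON RANDOM NETWORKS

Unless stated otherwise, $\alpha(1+t)<1$ in this section. Note that $q^n=(1+o(1))e^\lambda$.

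### 5.1 Counting Lassos

A directed path with given endpoints is determined by its set of interior nodes. The expected number of paths from $u$ to $v>u$ is therefore $pq^{v-u-1}\le pq^{v-u}$. The expected number of paths starting at $u$, including the trivial one, is $q^{n-u}$. We also use
$$\sum_{a\ge1}q^{-2a}\le\frac1{2p},\qquad \sum_{x\le n}q^{2x}\le\frac{q^{2n+2}}{2p},\qquad \sum_{x\le n}q^{x}\le\frac{q^{n+1}}{p}.$$

**Lemma 4.** We have $\mathbb E|\mathbf L|\le2q^{n+T}$, and (E) holds w.h.p. The expected number of lassos with empty tail is at most $(1-t+o(1))\nu$. The expected number of all lassos is $O(\nu)$.

**Proof:** Summing over the top node, the expected number of treks from $T$ is at most
$$q^{n-T}+\sum_{a<T}pq^{T-a}q^{n-a}\le2q^{n+T}.$$
This bounds $\mathbb E|\mathbf L|$. If (E) fails, there is a trek from $T$ to some $N\neq T$, together with two further edges $T\to M\leftarrow N$. The expected number of these configurations is at most $2q^{n+T}np^2\le n^{\alpha(1+t)-1+o(1)}\to0$.

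For lassos with empty tail, the expectation is at most
$$\sum_{M>T}\ \sum_{A<M<K}p^4q^{2(K-A)}\le\frac{(n-T)p^2q^{2n+2}}4=(1-t+o(1))\nu .$$
Allowing a tail multiplies each term by $q^{n-K}$. The sum is then at most $(n-T)p^2q^{2n+1}/2=O(\nu)$. ∎

We next study a basic exploration. Fix a set of *seeds* and a disjoint set of *available* nodes. A *forward scan* visits $1,\dots,n$ in order. Each seed becomes a member, and an available node becomes a member if it receives an edge from an earlier member. A *backward scan* is the mirror image.

Let $Y_v$ be the number of members smaller than $v$ in a forward scan. Let $h$ be the number of nodes that are not available, including seeds. Put
$$m_v=\sum_{\text{seeds }s<v}q^{v-1-s}.$$

**Lemma 5.** Suppose that the edges examined by the scan are independent and each has probability $p$.

(a) $\mathbb EY_v\le m_v$ and $\mathbb EY_v^2\le2m_v^2$.

(b) $\mathbb EY_v\ge(1-pm_{n+1}-ph)\,m_v$.

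(c) If $M$ is the only seed and $\mathbf R$ is the set of other members, then $\rho=2q^{M-2n}\sum_{x\in\mathbf R}q^x$ satisfies
$$\mathbb E\rho^2\le8,\qquad \mathbb E\rho\ge1-O\big(ph+pq^n+q^{2(M-n)}\big).$$

**Proof:** (a) The process is stochastically dominated by a sum of independent branching processes, one started at each seed, with offspring distribution $1+\mathrm{Bernoulli}(p)$. After $j$ generations, one such process has mean $q^j$ and variance $(1-p)q^{j-1}(q^j-1)\le q^{2j}$. Both bounds follow.

(b) By (a), an available node $v$ becomes a member with probability
$$\mathbb E\big[1-(1-p)^{Y_v}\big]\ge p\,\mathbb EY_v-p^2m_v^2. \tag{1}$$
Put $d_v=m_v-\mathbb EY_v\ge0$. Then $d_{v+1}\le qd_v+p^2m_v^2$ when $v$ is available, and $d_{v+1}=d_v+pm_v$ otherwise. Since $m_{v+1}\ge qm_v$, the ratio $d_v/m_v$ increases by at most $p^2m_v$ or $p$, respectively. We read $0/0$ as $0$. Finally, $\sum_{v\le n}pm_v\le m_{n+1}$.

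(c) We have $\rho\le2q^{M-n}|\mathbf R|$, so (a) bounds the second moment. By (1) and (b), an available $x>M$ joins with probability at least $(1-2pq^n-ph)pq^{x-1-M}$. Moreover,
$$\sum_{x=M+1}^npq^{2x-1}\ge\frac{q^{2n}-q^{2M}}2,$$
and the nodes that are not available contribute at most $phq^{2n}$ to this sum. The bound on $\mathbb E\rho$ follows. ∎

**Lemma 6.** If $\nu\to\nu_0\in(0,\infty)$, then w.h.p. every lasso is simple.

**Proof:** Condition on the presence of a lasso $H$ with end $X$. Let $|H|$ be its number of nodes, and put $g(H)=\sum_{v\in H}q^{v-n}\le|H|$. Run a backward scan with the nodes of $H$ as seeds and all other nodes available. Its members are exactly $\mathrm{An}(X)$.

Suppose that no available node has two edges to members, and that no seed has an edge outside $H$ to a member. Then each additional member contributes exactly one edge, so $H$ is simple.

By Lemma 5(a), the number of members larger than $u$ has mean at most $g(H)q^{n-u}$ and second moment at most $2g(H)^2q^{2(n-u)}$. A union bound over $u$ shows that $H$ fails to be simple with conditional probability at most
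$$\min\{1,\ pq^{2n}g(H)^2+pq^n|H|^2\}\le g(H)\sqrt{pq^{2n}}+|H|\sqrt{pq^n}.$$

Return to the weighted sum over lassos in Lemma 4. For fixed endpoints, a given node is interior to a given path on a fraction $p/q$ or $0$ of the total weight. There are four paths and at most five endpoints, including $T$. The weighted averages of $g(H)$ and $|H|$ are therefore at most $5+4q$ and $5+4\lambda$.

Here $pq^{2n}=O(1/\lambda)$ and $pq^n=n^{-1/2+o(1)}$. The expected number of non-simple lassos thus tends to zero. ∎

### 5.2 Finding Forced Features

**Lemma 7.** Suppose that $\nu$ is bounded away from zero, so that $\alpha\ge1/2$. Let $\theta=1/\alpha-1-t$, and fix $\delta\in(0,\theta)$. One can expose part of $G$ so that w.h.p. the following holds conditionally on the exposed edges. The count $|\mathbf F|$ is at least a sum of independent Bernoulli variables whose means are uniformly $o(1)$ and total at least $(\theta-\delta-o(1))\nu$.

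**Proof:** Expose the edges leaving $T$. Let $M_1,\dots,M_k$ be the children in the interval $(T,(t+\theta-\delta)n]$. W.h.p. $k=(\theta-\delta+o(1))\lambda\to\infty$. Uniformly in $i$,
$$q^{M_i}\to\infty,\qquad q^{n-M_i}\to\infty,\qquad q^{n+M_i}\le n^{1-\alpha\delta+o(1)}. \tag{2}$$
By Lemma 4 and Markov's inequality, w.h.p. $p|\mathbf L|\le n^{-\alpha\delta/2}$. We continue in four stages.

*Stage 1: Descendants of the children.* For $i=1,\dots,k$, run a forward scan from $M_i$. The children of $T$ and the members of previous scans are unavailable. Let $\mathbf R_i$ and $\rho_i$ be as in Lemma 5(c). The sets $\mathbf R_i$ are disjoint and avoid $\mathbf{PC}_T$. Each scan examines edges leaving new nodes, so these edges have not been examined before.

All unavailable nodes are live. Hence w.h.p. every $\rho_i$ has conditional mean at least $1-o(1)$ given the earlier scans, uniformly in $i$. Its conditional second moment is always at most $8$. The difference between $\sum_i\rho_i$ and the sum of these conditional means is a martingale with variance at most $8k$. By the inequalities of Chebyshev and Markov, w.h.p.
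$$\sum_i\rho_i\ge(1-o(1))k,\qquad \sum_i\rho_i^2\le k^{3/2}. \tag{3}$$

*Stage 2: The live nodes.* Expose all edges entering $\mathrm{An}(T)$, and then all edges leaving live nodes. This determines $\mathbf L$. No edge from a silent node to a node outside $\mathrm{An}(T)$ has been examined. These edges therefore remain independent, each with probability $p$.

*Stage 3: Silent relatives of the children.* For $i=1,\dots,k$, run two scans among the silent nodes not yet used.

- Scan backward from $M_i$. Let $\mathbf A_i$ be the members other than $M_i$.
- Scan forward with seeds $\mathbf A_i$. Let $\mathbf B_i\supseteq\mathbf A_i$ be the members.

The first scan examines edges entering $\mathbf A_i\cup\{M_i\}$. The second examines edges from $\mathbf B_i$ to unused silent nodes outside $\mathbf A_i$. Thus no edge is examined twice. Every node of $\mathbf B_i$ is silent and has a common ancestor with a silent parent of $M_i$.

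By Lemma 5(a), $\mathbb E|\mathbf B_i|\le q^{n+M_i}$ given the earlier scans. By (2) and Markov's inequality, w.h.p.
$$p\Big(|\mathbf L|+\sum_i|\mathbf B_i|\Big)\le2n^{-\alpha\delta/2}. \tag{4}$$

Define
$$\sigma_i=2q^{2-M_i}\sum_{a\in\mathbf A_i}q^{-a},\qquad \Lambda_i=p\sum_{x\in\mathbf R_i}|\mathbf B_i\cap[1,x)|,\qquad b=\frac{pq^{2n-3}}4 .$$
Let $h_i=|\mathbf L|+\sum_{j<i}|\mathbf B_j|$, and let $\mathbb E_i$ denote expectation given everything exposed before the $i$-th pair of scans. The mirror image of Lemma 5 gives
$$\mathbb E_i\sigma_i^2\le8,\qquad \mathbb E_i|\mathbf A_i|^2\le2q^{2M_i},\qquad \mathbb E_i\sigma_i\ge1-O(ph_i)-o(1).$$

In the forward scan, $m_x=\sigma_iq^{x+M_i-3}/2$ for $x>M_i$. Consequently $p\sum_{x\in\mathbf R_i}m_x=b\rho_i\sigma_i$. Lemma 5(b) gives
$$\mathbb E_i[\Lambda_i\mid\mathbf A_i]\ge b\rho_i\sigma_i\big(1-p\sigma_iq^{n+M_i}-ph_i-p|\mathbf A_i|\big).$$
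Average over $\mathbf A_i$, using the Cauchy–Schwarz inequality for the last term. By (2) and (4), w.h.p. $\mathbb E_i\Lambda_i\ge(1-o(1))b\rho_i$ uniformly in $i$.

Lemma 5(a) and Minkowski's inequality also give
$$\mathbb E_i\Lambda_i^2\le2b^2\rho_i^2\,\mathbb E_i\sigma_i^2\le16b^2\rho_i^2 .$$
Given Stages 1 and 2 and the event (3), the martingale $\sum_i(\Lambda_i-\mathbb E_i\Lambda_i)$ has variance at most $16b^2k^{3/2}$. Therefore w.h.p.
$$\sum_i\Lambda_i\ge(1-o(1))bk=(\theta-\delta-o(1))\nu. \tag{5}$$

*Stage 4: Closing the lassos.* The edges from $\mathbf B_i$ to $\mathbf R_i$ are still unexamined. A node $x\in\mathbf R_i$ that receives one of them is forced. These events are conditionally independent over all $x$, with probabilities
$$1-(1-p)^{|\mathbf B_i\cap[1,x)|}.$$
By (4), these probabilities are uniformly $o(1)$, and their sum is $(1-o(1))\sum_i\Lambda_i$. Now apply (5). ∎

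### 5.3 Proof of Theorem 2

**Proof:** *1) Below the threshold.* By Lemma 4, w.h.p. (E) holds and there is no lasso. Lemma 2 then excludes all false positives.

*2) In the critical window.* Here $\alpha=1/2$ and $\theta=1-t$. By Lemmas 3, 4 and 6, w.h.p. the unique admissible output is $\mathbf{PC}_T\cup\mathbf F$.

Let $\Pi$ be Poisson with mean $(1-t)\nu_0$. A sum of independent Bernoulli variables with means $\pi_x$ is within total variation distance $\sum_x\pi_x^2$ of the Poisson law with the same mean [8]. Apply this in Lemma 7, first reducing the means so that their total converges to $(1-t-\delta)\nu_0$. Letting $\delta\to0$ gives
$$\liminf\ \Pr(|\mathbf F|\ge j)\ge\Pr(\Pi\ge j)\qquad\text{for every }j\ge1 .$$
On the other hand, Lemmas 1 and 4 give
$$\limsup\sum_{j\ge1}\Pr(|\mathbf F|\ge j)=\limsup\mathbb E|\mathbf F|\le(1-t)\nu_0=\sum_{j\ge1}\Pr(\Pi\ge j).$$
By Fatou's lemma, these two statements force $\Pr(|\mathbf F|\ge j)\to\Pr(\Pi\ge j)$ for each $j$.

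*3) Above the threshold.* Lemma 7 with $\delta<\varepsilon$ and Chebyshev's inequality give $|\mathbf F|\ge(\theta-\varepsilon)\nu$ w.h.p. Every admissible output contains $\mathbf F$. The upper bound follows from Lemmas 2 and 4 and Markov's inequality. ∎

The lower bound uses only (A1), so it also applies when the conditioning size is capped. It extends to denser networks as follows.

**Corollary 1.** Suppose only that $\alpha>1/2$ and $\alpha t<1/2$. W.h.p. every set satisfying (A1) contains at least $n^{\min\{2\alpha-1,\ 1-2\alpha t\}-o(1)}$ false positives.

**Proof:** The case $\alpha(1+t)<1$ was proved above. Otherwise, choose $x$ with $1/(2\alpha)<x<1/\alpha-t$. The first $\lfloor xn\rfloor$ nodes form a random network with parameters $\alpha'=\alpha x>1/2$ and $t'=t/x<1$, where $\alpha'(1+t')<1$. W.h.p. it has at least $n^{2\alpha x-1-o(1)}$ forced features. They remain forced in $G$, because an initial segment is ancestrally closed. Let $x\uparrow1/\alpha-t$. ∎

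### 5.4 Computational Complexity

We first give a range in which BAMB's assumption about its candidate PC set is correct.

**Theorem 3 (Sparse Networks).** Suppose that $\alpha<1/(2+2t)$. W.h.p. the following holds for every discrete distribution faithful to $G$. If features are examined in decreasing order of mutual information $I(T;X)$, then Algorithm 1 and BAMB admit only members of $\mathbf{PC}_T$ as PC candidates. Their PC search uses at most $n2^{|\mathbf{PC}_T|}$ distinct tests.

**Proof:** *1) The live nodes induce a tree.* Discover $\mathrm{An}(T)$ by a backward scan, and then $\mathbf L$ by a forward scan. At each node, stop examining edges as soon as one is found. This reveals a spanning tree of $\mathbf L$, and every other pair in $\mathbf L$ is either unexamined or a known non-edge. An extra edge has conditional probability at most $p|\mathbf L|^2$, which is $o(1)$ w.h.p. by Lemma 4. Since $\nu\to0$, w.h.p. there is also no lasso. Assume both properties.

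*2) A single neighbor separates each live feature $X\notin\mathbf{PC}_T$.* Let $V$ be the neighbor of $T$ on the unique trek from $T$ to $X$. Put
$$\mathbf S=\begin{cases}\mathrm{An}(T)\setminus\mathrm{An}(V)&\text{if $V$ is a parent of $T$},\\ \mathrm{An}(V)\setminus\{V\}&\text{if $V$ is a child of $T$}.\end{cases}$$
Then $T\in\mathbf S$ and $X\notin\mathbf S$. All parents of nodes in $\mathbf S$ lie in $\mathbf S\cup\{V\}$, where the first case uses the tree property.

Suppose that $V$ does not separate $X$ from $T$. By Theorem 1, the family of some $y\in\mathrm{An}(\{T,X\})$ contains a node $u\in\mathbf S$ and a node outside $\mathbf S\cup\{V\}$. Then $y\notin\mathbf S$, so $u\to y$. Also $y\notin\mathrm{An}(V)$. In the first case this is because $u\notin\mathrm{An}(V)$, and in the second because the family of $V$ lies in $\mathbf S\cup\{V\}$.

Thus $y\notin\mathrm{An}(T)$, and there is a path $u\to y\Rightarrow X$ avoiding $V$. If $u\in\mathrm{An}(T)$, then $T$ and $X$ are connected in $\mathbf L\setminus\{V\}$, contradicting the tree property. Otherwise $V$ is a child, and (∗) gives a lasso. Hence $T\perp X\mid V$.

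*3) That neighbor is examined first.* By the chain rule and faithfulness,
$$I(T;X)=I(T;V)-I(T;V\mid X)<I(T;V).$$
Members of $\mathbf{PC}_T$ are never removed, so $V$ is a candidate when $X$ arrives, and $X$ is rejected. Silent features are rejected by the empty set. Every test of the search therefore pairs a feature with a subset of $\mathbf{PC}_T$. ∎

For $\alpha>0$, w.h.p. $|\mathbf{PC}_T|=(1+o(1))\lambda$, so that $n2^{|\mathbf{PC}_T|}=n^{1+\alpha\ln2+o(1)}$. Above the threshold, the actual cost can be much larger.

**Corollary 2.** Suppose that $1/2<\alpha<1/(1+t)$. W.h.p. the following statements hold for every feature order.

1. Algorithm 1 makes at least $\exp(n^{2\alpha-1-o(1)})$ tests.
2. BAMB admits at least $n^{2\alpha-1-o(1)}$ false PC candidates that only its Step 3 can remove, and it makes at least $n^{2\alpha-o(1)}$ tests. This exceeds $n2^{|\mathbf{PC}_T|}$ by a power of $n$ when $\alpha>1/(2-\ln2)\approx0.765$.

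**Proof:** Algorithm 1 tests each member of its output $\mathbf C$ against every subset of the other members. This takes at least $|\mathbf C|2^{|\mathbf C|-1}$ tests, and $\mathbf C\supseteq\mathbf F$.

BAMB's PC candidates are always live. By Lemma 1, its Step 1 admits every forced feature and never removes one. Each admission triggers a spouse scan (lines 19–23 of [9]), which tests each of the $(1-o(1))n$ silent features. ∎

**Table 2. Behavior of Algorithm 1 on random networks (w.h.p.)**

| Density | False positives in the output | Further information |
|---|---|---|
| $\alpha<1/(2+2t)$ | none | none admitted in mutual information order |
| $\nu\to0$ | none | holds for every order |
| $\nu\to\nu_0\in(0,\infty)$ | asymptotically Poisson, mean $(1-t)\nu_0$ | the same set for every order |
| $1/2<\alpha<1/(1+t)$ | $n^{2\alpha-1+o(1)}$ | at least $\exp(n^{2\alpha-1-o(1)})$ tests |

## 6 CONCLUSIONS

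We have located the density at which the PC search begins to need a correction on Erdős–Rényi networks, under faithfulness and exact tests. Below expected degree $\frac12\ln n-\ln\ln n$, a final symmetry check typically has nothing to remove. For $1/2<\alpha<1/(1+t)$, false positives outnumber the true parents and children by a power of $n$, whatever the feature order. In that range, interleaving admission with subset tests cannot by itself keep the candidate set small. A further mechanism, such as BAMB's Step 3, is required.

The results are asymptotic and do not address finite-sample errors. We have not determined the leading constant above the threshold or whether the range in Theorem 3 is optimal. For $\alpha(1+t)\ge1$, we prove only the lower bound of Corollary 1, which requires $\alpha t<1/2$. Future work could determine how much a good feature order helps in that denser range.
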